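# A SHORT PROOF OF THE DETERMINISTIC max(d, 8/(9c)) APPROXIMATION FOR THE DENSEST k-SUBGRAPH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a simple unweighted graph $G$ on $n$ vertices and an integer $k$, the Densest $k$-Subgraph problem (DSP) asks for $k$ vertices spanning as many edges as possible. Let $c=n/k$ and let $d$ be the density of $G$. Billionnet and Roupin showed that DSP has a deterministic $\max(d,\frac{8}{9c})$-approximation algorithm whose cost is one linear program and $O(n^2)$ further operations. We give a short, self-contained proof of this result and of the additive bound behind it. Their proof rests on a structural study of the optimal solutions of the linear program. We replace this study by one application of the arithmetic-geometric mean inequality, at the midpoint of a solution and the uniform vector. The midpoint is then rounded by maximizing affine functions on segments.

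**Keywords:** Densest $k$-subgraph, Approximation, Linear programming, Deterministic rounding.

## 1. Introduction

Let $G=(V,E)$ be a simple unweighted graph with $V=\{1,\dots,n\}$, $n\ge 2$, and let $1\le k\le n$. The Densest $k$-Subgraph problem (DSP) is to find a set of $k$ vertices, or *$k$-set*, that spans the largest possible number of edges. We denote this number by $v^*$. The problem contains CLIQUE and is therefore NP-hard. An algorithm has *approximation ratio* $r$ if its $k$-set always spans at least $rv^*$ edges. Throughout, $c=n/k$ and $d=|E|/\binom n2$.

In terms of $n$ alone, the ratio $\Omega(n^{-1/4-\varepsilon})$ is achievable in polynomial time for each fixed $\varepsilon>0$ (Bhaskara et al. 2010). For large $k$, better guarantees come from greedy deletion (Asahiro et al. 2000) and from randomized rounding of linear or semidefinite programs (see Feige and Langberg 2001). Billionnet and Roupin (2008, Theorem 3.5 and Corollaries 2.2 and 3.6) obtained the ratio $\max(d,\frac 8{9c})$ deterministically, for every $k$, from a single linear program.

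The central task in their proof is to turn a solution of the linear relaxation into a point whose quadratic value is at least $1/c$ times the linear optimum. They do this by two perturbation arguments, which reveal the structure of certain optimal solutions. Our contribution is the observation that no such structure is needed: it suffices to replace each component $x_i$ by $\frac12(x_i+\frac1c)$. We also shorten the analysis of the rounding. The resulting algorithm differs from theirs, and has the same guarantees and the same complexity.

The tools have earlier sources. Mixing a linear programming solution with the uniform distribution was used for constraint satisfaction by Trevisan (1998) and by Serna et al. (1998). Moving mass between two components goes back to Motzkin and Straus (1965) and underlies pipage rounding (Ageev and Sviridenko 2004). Our function $g$ is, up to an additive constant, the diagonally loaded objective of Lu et al. (2026); see also Barman (2018). The first rounding pass and the fallback solutions of Corollary 3.4 are those of Billionnet and Roupin. We prove everything we use, except that linear programs can be solved in polynomial time.

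Section 2 recalls two randomized approaches and fixes the notation. Section 3 contains the algorithm and its analysis. Section 4 works through an example and compares the proofs, and Section 5 concludes.

## 2. Randomized approaches and relaxations

A uniformly random $k$-set spans $d\binom k2$ edges on average. It is well known that greedy deletion does at least as well (see Srivastav and Wolf 1998).

**Theorem 2.1.** *A $k$-set spanning at least $d\binom k2\ge d\,v^*$ edges can be found deterministically in $O(n^2)$ operations.*

*Proof.* We may assume $k\ge2$. Delete a vertex of minimum degree in the current graph until $k$ vertices remain. A deletion from a graph on $p$ vertices keeps at least a fraction $1-\frac2p=\binom{p-1}2/\binom p2$ of the edges, so the density never decreases. □

The second approach uses a relaxation. Put

$$D=\Big\{x\in[0,1]^n:\ \sum_{i=1}^n x_i=k\Big\},\qquad f(x)=\sum_{ij\in E}x_ix_j,\qquad f_L(x)=\sum_{ij\in E}\min(x_i,x_j).$$

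We identify $k$-sets with the integer points of $D$. At these points both $f$ and $f_L$ count the spanned edges. Maximizing $f_L$ over $D$ is the linear program

$$(L)\qquad \Big\{\max\ \sum_{ij\in E}z_{ij}\ :\ z_{ij}\le x_i,\ \ z_{ij}\le x_j\ \ (ij\in E),\ \ x\in D\Big\},$$

so an optimal solution $x^L$ satisfies $f_L(x^L)\ge v^*$.

An algorithm attributed to Goemans (see Billionnet and Roupin 2008, Section 2) selects vertex $i$ with probability $\sqrt{x^L_i}$ and then discards vertices at random. Informally, it aims to keep $i$ with probability $\sqrt{x_i^L/c}$, the geometric mean of $x_i^L$ and $1/c$. We use the arithmetic mean instead. It is at least as large, it is rational, and it satisfies the cardinality constraint exactly.

## 3. A deterministic algorithm based on averaging

We assume $k\ge3$, as DSP is solved by inspection for $k\le 2$. The proof has two steps: averaging loses at most a factor $c$ (Lemma 3.1), and rounding loses at most one eighth of the size of a clique that it finds (Lemma 3.2).

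**Lemma 3.1.** *Let $x\in D$, and let $y_i=\frac12\left(x_i+\frac1c\right)$ for all $i$. Then $y\in D$ and $f(y)\ge\frac1c f_L(x)$.*

*Proof.* The point $y$ is the midpoint of two points of the convex set $D$. For an edge $ij$ with $m=\min(x_i,x_j)$, we have

$$y_iy_j\ \ge\ \Big(\frac{m+1/c}{2}\Big)^2\ \ge\ \frac mc .$$

Summing over the edges gives the result. □

To round a point of $D$ we use $f$ together with

$$g(y)=f(y)-\frac12\sum_{i=1}^n y_i(1-y_i).$$

Call a vertex $i$ *fractional* if $0<y_i<1$, and let $e_1,\dots,e_n$ be the unit vectors. For distinct fractional vertices $i$ and $j$, the points $y+t(e_i-e_j)$ that lie in $D$ form a segment containing $y$. At each end of this segment, at least one of $i,j$ is no longer fractional. An *$f$-transfer* on $\{i,j\}$ replaces $y$ by the end where $f$ is larger, with ties broken arbitrarily. A *$g$-transfer* is defined in the same way.

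**Algorithm 1.** The input is a point $y\in D$.

1. Scan the non-adjacent pairs once, making an $f$-transfer whenever both vertices are currently fractional. Call the resulting point $x^Q$. Let $Q$ be its set of fractional vertices, and let $q=|Q|$.
2. Scan the adjacent pairs once, making a $g$-transfer whenever both vertices are currently fractional. Call the resulting point $x^P$.

**Lemma 3.2.** *Algorithm 1 takes $O(n^2)$ arithmetic operations. The set $Q$ is a (possibly empty) clique, $x^P$ is a $k$-set, and $f(x^P)\ge f(y)-\frac q8$.*

*Proof.* An integer component never changes, so once a pair has been scanned it contains at most one fractional vertex. Hence $Q$ is a clique, and $x^P$ has at most one fractional component. Its components sum to the integer $k$, so it has none.

Along the line $y+t(e_i-e_j)$, the coefficient of $t^2$ in $f$ is $-1$ if $ij\in E$ and $0$ otherwise, while in $g-f$ it is $1$. Thus $f$ is affine on every segment used in step 1, and $g$ is affine on every segment used in step 2. An affine function on a segment is maximized at an end, so step 1 does not decrease $f$ and step 2 does not decrease $g$. Since $s(1-s)\le\frac14$ for all $s$,

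$$f(x^P)=g(x^P)\ \ge\ g(x^Q)\ \ge\ f(x^Q)-\frac q8\ \ge\ f(y)-\frac q8 .$$

Each transfer makes another component integer, so there are at most $n$ transfers. Each needs only the slope of its affine function, which is computed from the neighbours of $i$ and $j$ in $O(n)$ operations. □

**Algorithm 2.**

1. Compute an optimal solution $x^L$ of $(L)$.
2. Apply Algorithm 1 to the point $y$ given by $y_i=\frac12\left(x^L_i+\frac1c\right)$.

**Theorem 3.3.** *Let $G$ be a simple unweighted graph and let $n=ck$. By solving $(L)$ and performing $O(n^2)$ further arithmetic operations, Algorithm 2 deterministically finds a $k$-set $x^P$ and a clique on $q\ge0$ vertices such that*

$$v^*\ \le\ c\Big(f(x^P)+\frac q8\Big).$$

*Proof.* By Lemmas 3.1 and 3.2, $v^*\le f_L(x^L)\le c\,f(y)\le c\left(f(x^P)+\frac q8\right)$. □

The numbers involved stay of polynomial size. If $N$ is a common denominator of the components of $x^L$, then every point visited has components that are multiples of $\frac1{2nN}$.

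**Corollary 3.4.** *DSP on simple unweighted graphs has a deterministic $\max(d,\frac8{9c})$-approximation algorithm that solves $(L)$ once and performs $O(n^2)$ further arithmetic operations.*

*Proof.* Run Algorithm 2. Then choose a $k$-set $T$ that is optimal or spans at least $q$ edges, as follows.

* If $q\ge3$, truncate or extend $Q$ to $k$ vertices. The result is a $k$-clique or spans at least $\binom q2\ge q$ edges.
* If $q\le2$, take a $k$-set containing two edges if there is one. For $k\ge4$ any two edges will do, and for $k=3$ we look for two edges at a common vertex. If there is no such set, then $v^*\le1$, and a $k$-set containing an edge (any $k$-set if $E=\emptyset$) is optimal.

This takes $O(n^2)$ operations. Return the best of $x^P$, $T$ and the set of Theorem 2.1, and let $v$ be its value. Then $v\ge d\,v^*$. Moreover, either $v=v^*$, or $v\ge q$ and Theorem 3.3 gives $v^*\le c\left(v+\frac v8\right)=\frac{9c}8\,v$. □

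## 4. A small example and comparison of the proofs

Let $G$ consist of the cycle $1,2,3,4$ and two isolated vertices $5$ and $6$. Take $k=3$, so that $c=2$ and $f(x)=(x_1+x_3)(x_2+x_4)$. The program $(L)$ gives $x^L=(\frac34,\frac34,\frac34,\frac34,0,0)$, of value $3$. Averaging gives $y=(\frac58,\frac58,\frac58,\frac58,\frac14,\frac14)$, with $f(y)=\frac{25}{16}\ge\frac32$.

The $f$-transfers on $\{1,3\}$, $\{2,4\}$, $\{3,5\}$ and $\{3,6\}$, with ties resolved by increasing the smaller-indexed component, lead to $x^Q=(1,1,\frac34,\frac14,0,0)$. Here $Q=\{3,4\}$, $f(x^Q)=\frac{35}{16}$ and $g(x^Q)=2$. One $g$-transfer yields the set $\{1,2,3\}$, which spans two edges and is optimal.

If the isolated vertices are removed, both lemmas hold with equality: $c=\frac43$, $f_L(x^L)=3$, $f(y)=\frac94$, $q=2$ and $f(x^P)=2$.

Table 1 compares the two proofs step by step.

| Step | Billionnet and Roupin (2008) | This proof |
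|---|---|---|
| Preparing $x^L$ | A perturbation argument makes all fractional components equal (their Lemma 3.1) | Not needed |
| The factor $c$ | A second perturbation, a count of three classes of edges, and an estimate of a rational function (their Lemma 3.2) | $\left(\frac{m+1/c}2\right)^2\ge\frac mc$ on each edge |
| Reaching a clique | Transfers on non-adjacent pairs | The same |
| The loss $q/8$ | A restricted 0-1 program, separate bounds on its linear and quadratic parts, and a maximization over the mass of the clique (their Algorithm 2 and Lemma 3.3) | The same transfers on adjacent pairs, and $s(1-s)\le\frac14$ |

TABLE 1. *The two proofs of the additive bound*

The main saving is in the first two rows. The earlier argument uses the optimality of $x^L$ twice and compares $f$ with $f_L$ only in total. Lemma 3.1 holds edge by edge at every point of $D$. Unlike the randomized approach, the proof also needs no concentration estimate, no repair of the cardinality and no derandomization, because every point visited lies in $D$.

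## 5. Conclusion

The guarantee of Billionnet and Roupin follows from an inequality between two means and two passes of a single rounding operation, with no loss in the ratio, the range of $k$ or the complexity. They also asked for an efficient deterministic algorithm with ratio exactly $\frac1c$, and we do not settle that question. The 4-cycle with $k=3$ shows that comparison with $(L)$ alone cannot do so, since there $v^*=2<\frac94=\frac1c f_L(x^L)$.
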